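\documentclass[aps,prb,reprint,amsmath,amssymb]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Tanh}{\texttt{Tanh}}
\newcommand{\Swish}{\texttt{Swish}}
\newcommand{\OU}{\mathsf{U}}

\begin{document}

\title{Variance collapse, volume law, and entanglement transition\\ in wide random networks with mixed activations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A deep network whose neurons are \Swish{} with probability $p$ and \Tanh{} otherwise passes from variance collapse to variance explosion at a critical fraction $p_c$. This has been likened to the passage from an area law to a volume law in monitored quantum circuits. We ask whether entanglement itself changes at $p_c$ when the network output is the amplitude of an $n$-spin wavefunction. We prove that it does, with the two phases exchanged. We treat bias-free networks at Gaussian initialization, with first-layer variance at most one and width at least a sufficiently large polynomial in $n$ and the depth $L$ (in $n$ and $e^L$ at $p_c$). In the exploding phase, the von Neumann entropy of an extensive subsystem is $O(\log n)$ at any depth and vanishes for $L^2\gg n\log n$. In the collapsing phase, $0<p<p_c$, a volume law sets in at depth $n^{32/p-35}$. Well beyond that depth, the entropy divided by its maximum converges in law to $1/(1+\xi^2)$, with $\xi$ a standard Gaussian, whatever the value of $p$. At $p_c$ the onset depth is logarithmic. R\'enyi entropies of index above one stay bounded in the saturated volume-law regime. At infinite width we also find the full crossover function of the collapsing phase. The lower bound rests on a four-point estimate that is exponentially accurate at polynomial width.
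\end{abstract}

\maketitle

\section{Introduction}

A randomly initialized deep network either preserves or erases the differences between its inputs, and mean-field theory determines which~\cite{poole,schoenholz,roberts}. Lesser and Chowdhury~\cite{lesser} recently added a control parameter to this theory by drawing the activation of every neuron at random. For a fraction $p$ of \Swish{} neurons among \Tanh{} neurons, the preactivation variance collapses with depth below a critical value $p_c$ and explodes above it. They compare this to measurement-induced transitions~\cite{li,skinner}, pairing collapse with the area law and explosion with the volume law. Separately, they propose the critical mixture as a smooth architecture for neural quantum states~\cite{carleo}.

Taken together, these two suggestions raise a question. A network that defines a wavefunction has an actual entanglement entropy. Does the mixing fraction drive a transition in that entropy, and which side has the volume law?

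Neural states can be highly entangled for suitably chosen weights~\cite{deng,levine}. Typical weights have been studied for restricted Boltzmann machines, numerically and through replica calculations~\cite{deng,sun}. For deep feedforward networks, the closest work is that of Passetti and Kennes~\cite{passetti}. They observed numerically that random complex SELU networks change from area-law to volume-law scaling near the edge of chaos. Luo and Halverson~\cite{luo} bounded R\'enyi entropies of infinite-width states by network correlators, and obtained the Page value for a cosine network in a limit where the amplitudes become independent. Rigorous upper bounds are known in terms of the number of nonlinearities~\cite{paul} and of the Walsh spectrum~\cite{walshness}. We know of no earlier proof of a volume law for randomly initialized deep feedforward networks of polynomial size, nor of a determination of its coefficient or onset depth.

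Here we obtain all three for sufficiently wide \Tanh/\Swish{} networks. There is an entanglement transition at $p_c$, and the volume law lies on the \emph{collapsing} side. The reason is that a wavefunction is normalized, so only the angles between hidden representations matter. When the variance explodes, \Swish{} acts as \texttt{ReLU}, all angles close, and the state approaches a product state. When it collapses, the curvature of \Swish{} at the origin slowly drives the angles to $60^\circ$. Half of the output variance is then common to all spin configurations. We show that the other half carries the maximal entropy density.

This last step is the main difficulty. Pair correlations cannot establish it: $\cos(w\cdot s)$ can be very sensitive to each spin, yet has Schmidt rank at most two. A Gaussian approximation does not suffice either, since its errors are powers of the inverse width, whereas the purity to be bounded is exponentially small in the number of spins. We use one layer to make the representations of four configurations linearly independent, and the weights of the next layer to produce an exponentially accurate cancellation.

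Section~\ref{sec:theory} defines the states and analyzes their pair correlations. Section~\ref{sec:main} states and proves the entanglement phase diagram. Section~\ref{sec:applications} treats R\'enyi entropies, the crossover at infinite width, and the usual edge of chaos. Section~\ref{sec:outlook} discusses what remains open. Two supporting lemmas are proved in the appendices.

\section{Theoretical framework}\label{sec:theory}

We first turn the network of Ref.~\cite{lesser} into a quantum state and locate its critical fraction. We then follow the correlation of two inputs through the layers, first at infinite and then at finite width. Throughout, $C$ and $c_0$ denote positive constants that may change from line to line and do not depend on the number of spins, the width, or the depth.

\subsection{The mixture as a wavefunction}

The input is $s\in\{\pm1\}^n$, and there are $L$ hidden layers of width $N$. Each hidden neuron independently uses $\sigma(z)=z/(1+e^{-z})$ with probability $p$ and $\sigma(z)=\tanh z$ otherwise. We write $\langle\cdot\rangle_K$ for the average over $z\sim\mathcal N(0,K)$ and over this choice, and set
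\begin{equation}
g(K)=\langle\sigma^2\rangle_K,\qquad g_1=g'(0)=1-\tfrac34p .
\end{equation}
As in Ref.~\cite{lesser}, there are no biases and $C_W=1/g_1$:
\begin{equation}
\begin{aligned}
z^{(1)}&=\sqrt{K_1/n}\;W^{(1)}s,\\
z^{(l+1)}&=\sqrt{C_W/N}\;W^{(l+1)}\sigma(z^{(l)}).
\end{aligned}
\end{equation}
All weights are independent standard Gaussians, and $W^{(L+1)}$ is a single row $w$. The mean-field variances obey $K_{l+1}=C_Wg(K_l)$.

It is convenient to divide out these deterministic scales. Put $\phi_l(x)=\sigma(\sqrt{K_l}\,x)/\sqrt{g(K_l)}$ and
\begin{equation}
y^0=s/\sqrt n,\qquad y^l=N^{-1/2}\phi_l\big(W^{(l)}y^{l-1}\big).
\end{equation}
The standardized output is $X(s)=z^{(L+1)}/\sqrt{K_{L+1}}=w\cdot y^L(s)$. The unnormalized wavefunction is $\psi(s)=F(X(s))$, with one of two readouts:
\begin{equation}\label{eq:readout}
F(x)=x\qquad\text{or}\qquad F(x)=e^{\beta x},
\end{equation}
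where $\beta\in\mathbb C\setminus\{0\}$ is fixed. For the first, the \emph{amplitude} readout, standardizing the output does not change the state.

Split the spins deterministically into sets $A$ and $B$ of sizes $n_A\le n_B$, with $\liminf n_A/n>0$. We identify a function $\psi$ with the matrix $2^{-n/2}\psi(s_A,s_B)$, whose Frobenius norm is given by $\|\psi\|^2=2^{-n}\sum_s|\psi(s)|^2$. The Schmidt weights $\mu_1\ge\mu_2\ge\cdots$ are the squared singular values of $\psi/\|\psi\|$, and
\begin{equation}
S=-\sum_i\mu_i\log\mu_i\le n_A\log2 .
\end{equation}
Logarithms are natural and $h$ is the binary entropy. We write $\Rightarrow$ for convergence in law, and $O_P$, $o_P$ for orders in probability.

\subsection{Variance map and critical fraction}

Writing \Swish{} as $\frac z2+\frac z2\tanh\frac z2$ and discarding an odd term gives
\begin{equation}\label{eq:balance}
g(K)-g_1K=p\langle\Delta_S\rangle_K-(1-p)\langle\Delta_T\rangle_K,
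\end{equation}
where $\Delta_S=\frac14z^2\tanh^2\frac z2$ and $\Delta_T=z^2-\tanh^2z$. The variance profile is therefore exactly flat at
\begin{equation}\label{eq:pc}
p_c=\frac{\langle\Delta_T\rangle_{K_1}}{\langle\Delta_T+\Delta_S\rangle_{K_1}},
\end{equation}
which we take as the definition of $p_c$. As $K_1\to0$ it tends to the value $32/35$ of Ref.~\cite{lesser}. From now on $0<K_1\le1$. Appendix~\ref{app:variance} proves that Eq.~\eqref{eq:pc} separates the two flows globally.

\begin{lemma}\label{lem:variance}
We have $4/5<p_c<32/35$. For $p<p_c$, $K_l$ decreases to zero. For $p=p_c$ it is constant. For $p>p_c$ it increases to infinity exponentially fast.
\end{lemma}

\subsection{Correlation map}

For standard Gaussians $\xi,\xi'$ with correlation $c$, the Hermite expansion gives~\cite{daniely}
\begin{equation}\label{eq:f}
f_l(c)=\E\,\phi_l(\xi)\phi_l(\xi')=\sum_{j\ge0}\pi_{l,j}c^j,
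\end{equation}
with $\pi_{l,j}\ge0$ and $\sum_j\pi_{l,j}=1$. Infinitely many coefficients are positive, because the activations are not polynomials. At infinite width, $X(s)$ and $X(s')$ have covariance $\kappa_L(s\cdot s'/n)$, where
\begin{equation}
\kappa_L=\tilde\kappa_L\circ f_1,\qquad \tilde\kappa_L=f_L\circ\cdots\circ f_2 .
\end{equation}
Such compositions are generating functions of branching processes~\cite{liang}.

The derivatives at $c=1$ are $f_l^{(j)}(1)=K^j\langle(\sigma^{(j)})^2\rangle_K/g(K)$ with $K=K_l$. Since $\sigma(0)=0$, we may use $\sigma'^2=(\sigma'-\sigma/z)^2+(\sigma^2/z)'$ and integrate by parts:
\begin{equation}\label{eq:chi}
\chi_l\equiv f_l'(1)=1+\frac{K_l}{g(K_l)}\Big\langle\Big(\sigma'-\frac\sigma z\Big)^2\Big\rangle_{K_l}>1 .
\end{equation}
In terms of the perpendicular susceptibility $\chi_\perp(K)=C_W\langle\sigma'^2\rangle_K$, we have $\chi_l=\chi_\perp(K_l)K_l/K_{l+1}$. Thus $\chi_\perp$ governs small distances and $\chi_l$ governs small angles. With $m_L=\prod_{l\le L}\chi_l$, convexity gives
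\begin{equation}\label{eq:convex}
1-\kappa_L(1-u)\le m_Lu,\qquad 0\le u\le1 .
\end{equation}

\begin{lemma}\label{lem:kernel}
Let $L\to\infty$.

(a) For $0<p<p_c$, define
\begin{equation}\label{eq:zeta}
\zeta=\frac{32}{p}-35>0 .
\end{equation}
Then $m_L/L^{1/\zeta}$ has a finite positive limit, and uniformly in $0<u\le1$,
\begin{equation}\label{eq:mobius}
\frac1{1-\kappa_L(1-u)}=2+\frac1{m_Lu}+o(1).
\end{equation}
The same holds for $\tilde\kappa_L$ with $m_L/\chi_1$ in place of $m_L$. For $p=0$, $m_L$ is bounded.

(b) For $p=p_c$, all $f_l$ equal one map $f$, with $\chi=f'(1)=\chi_\perp(K_1)>1$ and a unique fixed point $q_c\in(0,1)$. If $u=u(L)\in(0,1]$ and $\chi^Lu\to\infty$, then $\tilde\kappa_L(1-u)\to q_c$.

(c) For $p>p_c$, $m_L$ is bounded and $1-\kappa_L(0)=O(L^{-2})$.
\end{lemma}

Several ingredients are known for single activations. The power law in (a) corresponds to the perpendicular exponent of Ref.~\cite{roberts}. The limiting correlation $1/2$ appears for shaped activations in Ref.~\cite{lnr}, and the rate in (c) is that of \texttt{ReLU}~\cite{hayou}. To obtain uniformity in $u$ we iterate $1/(1-f)$, a standard device for branching processes~\cite{kersting}.

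\begin{proof}
(a) For $0\le p<p_c$, Eq.~\eqref{eq:balance} gives $K_{l+1}=K_l+a_1K_l^2+O(K_l^3)$ with $a_1=(35p-32)/(16g_1)<0$. Hence $1/K_{l+1}=1/K_l+|a_1|+O(K_l)$, and
\begin{equation}\label{eq:Kl}
K_l=\frac1{|a_1|l}+O\Big(\frac{\log l}{l^2}\Big).
\end{equation}
Let $\gamma=\E\,\sigma''(0)^2/(4g_1)=p/(16g_1)$. Taylor expansion of the activations yields
\begin{equation}
\begin{gathered}
\chi_l=1+\gamma K_l+O(K_l^2),\\
f_l''(1)=4\gamma K_l+O(K_l^2),\qquad f_l'''(1)=O(K_l^2).
\end{gathered}
\end{equation}
The claims about $m_L$ follow, since $\gamma/|a_1|=p/(32-35p)$.

Next, $0\le f_l'''\le f_l'''(1)$ on $[0,1]$, so Taylor's formula at $c=1$ gives, uniformly in $0<u\le1$,
\begin{equation}\label{eq:shape}
\frac1{1-f_l(1-u)}-\frac1{\chi_lu}=2\gamma K_l+O(K_l^2).
\end{equation}
The left side is bounded in $u$ for each fixed $l$, so the error constant can be chosen to cover all $l$. The right side equals $2-2/\chi_l+O(K_l^2)$. Thus $u_l=1-\kappa_l(1-u)$ satisfies
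\begin{equation}
\frac1{u_l}-2=\frac1{\chi_l}\Big(\frac1{u_{l-1}}-2\Big)+O(K_l^2).
\end{equation}
The accumulated error is $O(\sum_{l\le L}K_l^2m_l/m_L)$. For $p>0$ it tends to zero by dominated convergence, because $\sum K_l^2<\infty$ and $m_l$ increases to infinity. This proves Eq.~\eqref{eq:mobius}. Starting at the second layer gives the claim for $\tilde\kappa_L$.

(b) On $[0,1]$ the map $f$ is increasing and strictly convex, with $f'(1)>1$. Also $f(0)>0$, because \Swish{} has positive Gaussian mean. So $f$ has a unique fixed point $q_c\in(0,1)$, which attracts $[0,1)$. The left side of Eq.~\eqref{eq:shape} is bounded, so iteration gives
\[
\frac{1}{1-f^{\circ l}(1-u)}\le\frac{1}{\chi^{l}u}+C .
\]
For fixed $j$ and large $L$ it follows that
\[
f^{\circ j}(0)\le\tilde\kappa_L(1-u)\le f^{\circ j}\big(C/(C+1)\big).
\]
Now let $j\to\infty$.

(c) For both activations, $\sigma'-\sigma/z$ is square integrable on $\mathbb R$. Since $g(K)\ge pK/4$, Eq.~\eqref{eq:chi} gives $\chi_l-1=O(K_l^{-1/2})$, which is summable.

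Let $\phi_\infty(x)=\sqrt{2/p}\,\max(x,0)$ on \Swish{} neurons and $\phi_\infty=0$ on \Tanh{} neurons. Both \Tanh{} and the difference between \Swish{} and \texttt{ReLU} are bounded, so
\begin{equation}\label{eq:relu}
|\phi_l(x)-\phi_\infty(x)|\le Ce^{-c_0l}(1+|x|).
\end{equation}
The correlation map of $\phi_\infty$ is~\cite{cho}
\[
f_\infty(\cos\theta)=\cos\theta+(\sin\theta-\theta\cos\theta)/\pi .
\]
It satisfies $0\le f_\infty'\le1$ on $[-1,1]$, and $1-f_\infty(1-u)\le u-c_0u^{3/2}$ for $0\le u\le1$. Put $u_l=1-\kappa_l(0)$. If $l\ge l_*$ and $u_l\le l_*^2/l^2$, then
\[
u_{l+1}\le\frac{l_*^2}{l^2}-\frac{c_0l_*^3-C}{l^3}\le\frac{l_*^2}{(l+1)^2},
\]
provided $l_*$ is so large that $c_0l_*^3-C\ge2l_*^2$. The induction starts from $u_{l_*}\le1$.
\end{proof}

\subsection{Finite width}

Our width assumption is
\begin{equation}\label{eq:width}
N\ge\begin{cases}(nL)^D,&p\ne p_c,\\ (ne^L)^D,&p=p_c,\end{cases}
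\end{equation}
with $D=D(p,K_1)$ a sufficiently large constant. At $p_c$ the relevant depths will be of order $\log n$, so polynomial width suffices there too. Let $\Sigma(c)$ be the $2\times2$ matrix with unit diagonal and off-diagonal entry $c\in[-1,1]$. Distances between Gram matrices are measured entrywise. Appendix~\ref{app:width} proves the following.

\begin{lemma}\label{lem:width}
Assume Eq.~\eqref{eq:width}, let $n$ be large, and let $l_0\in\{1,2\}$. Feed into layer $l_0$ two fixed vectors whose Gram matrix is within $N^{-1/4}$ of $\Sigma(c)$. With probability at least $1-e^{-n^2}$, their images in layer $L$ have Gram matrix within $n^{-2}$ of $\Sigma(f_L\circ\cdots\circ f_{l_0}(c))$. Moreover, with probability tending to one, all pairs $s,s'$ satisfy
\begin{align}
|y^1(s)\cdot y^1(s')-f_1(s\cdot s'/n)|&\le N^{-1/4},\label{eq:first}\\
|y^L(s)\cdot y^L(s')-\kappa_L(s\cdot s'/n)|&\le n^{-2}.\label{eq:last}
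\end{align}
\end{lemma}

Given the hidden layers, $X$ is a centered Gaussian vector with covariance $y^L(s)\cdot y^L(s')$. One consequence is
\begin{equation}\label{eq:norm}
1/\|\psi\|=O_P(1).
\end{equation}
Indeed, $\|\psi\|^2\le\epsilon$ forces $|\psi(s)|^2\le2\epsilon$ for at least half of all $s$. By Markov's inequality, this has conditional probability at most $2\max_s\Prob(|F(X(s))|^2\le2\epsilon)$. Under Eq.~\eqref{eq:last} that bound tends to zero with $\epsilon$, uniformly in large $n$.

\section{Entanglement from competing nonlinearities: the phase diagram}\label{sec:main}

We now pass from pair correlations to entanglement. For $0<q<1$ and a standard Gaussian $\xi$, define
\begin{equation}\label{eq:V}
V_q=\begin{cases}\dfrac{1-q}{1-q+q\xi^2},&F(x)=x,\\[2ex]
1-e^{-(1-q)|\beta|^2},&F(x)=e^{\beta x}.\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Fix $0<K_1\le1$, $p\in[0,1]$, and a readout from Eq.~\eqref{eq:readout}. Let $n\to\infty$, with an extensive subsystem $n_A\le n/2$ and any depths and widths obeying Eq.~\eqref{eq:width}.

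(a) \emph{Collapsing phase}, $0<p<p_c$. Let $\zeta=32/p-35$. If $L/n^\zeta\to0$, then $S=o_P(n)$. If $L/n^\zeta\to\infty$, then
\begin{equation}
\frac{S}{n_A\log2}\Rightarrow V_{1/2}.
\end{equation}
The limit is $1/(1+\xi^2)$ for the amplitude readout and $1-e^{-|\beta|^2/2}$ for the exponential one.

(b) \emph{Critical point}, $p=p_c$. If $\chi^L/n\to0$, then $S=o_P(n)$. If $\chi^L/n\to\infty$, then $S/(n_A\log2)\Rightarrow V_{q_c}$.

(c) \emph{Exploding phase}, $p>p_c$. At any depth, $S=O_P(\log n)$. If $L^2/(n\log n)\to\infty$, then $S=o_P(1)$.

(d) For pure \Tanh, $p=0$, $S=O_P(\log n)$ at any depth.
\end{theorem}

In particular, neither pure activation gives a volume law at this initialization, while every mixture with $0<p\le p_c$ does. The rest of this section proves the theorem.

\subsection{Upper bound from single spin flips}\label{sec:upper}

We use the dephasing argument of Ref.~\cite{walshness}. Expand $\psi(s)=\sum_T\hat\psi_T\prod_{i\in T}s_i$ over sets $T$ of spins. This is a product change of basis, and $|\hat\psi_T|^2/\|\psi\|^2$ is the law of a random set $T$. The entropy of a density matrix is at most that of its diagonal, so $S$ is at most the Shannon entropy of $T\cap A$. Subadditivity and concavity then give
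\begin{equation}
S\le nh(I),\qquad I=\frac1{4n\|\psi\|^2}\sum_{i=1}^n\|\psi-\psi^{(i)}\|^2,
\end{equation}
where $\psi^{(i)}$ is $\psi$ with spin $i$ flipped.

Set $\delta_n=1-\kappa_L(1-2/n)+n^{-2}$. Under Eq.~\eqref{eq:last}, a flip changes $X$ by a Gaussian of variance at most $4\delta_n$. Since $|F'(x)|\le Ce^{C|x|}$, the Cauchy--Schwarz inequality gives $\E_w\|\psi-\psi^{(i)}\|^2\le C\delta_n$. By Eq.~\eqref{eq:norm}, $I=O_P(\delta_n)$. Using $h(x)\le x\log(e/x)$, we conclude that
\begin{equation}\label{eq:upper}
S=O_P\big(n\delta_n\log(e/\delta_n)\big)\quad\text{if }\delta_n\le1 .
\end{equation}

Equation~\eqref{eq:convex} gives $\delta_n\le2m_L/n+n^{-2}$. So $S=o_P(n)$ when $m_L/n\to0$, and $S=O_P(\log n)$ when $m_L$ is bounded. For $p>p_c$ we also have $\delta_n\le CL^{-2}+n^{-2}$, and $\delta_n=o(1/(n\log n))$ implies $S=o_P(1)$. With Lemma~\ref{lem:kernel}, this proves (c), (d), and the first claims of (a) and (b).

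\subsection{A four-point estimate at any width}

The purity of a state is an average of four-point functions. We next show that, for linearly independent inputs, a Gaussian weight matrix suppresses the four-point function of the rapidly varying part of \emph{any} bounded function. Extracting independent noise from correlated variables in order to damp high degrees is an idea familiar from the work of Mossel~\cite{mossel}. We combine it with a filter that makes the damping exponential.

For $H:\mathbb R^N\to\mathbb C$, write $H=\sum_{j\ge0}H_j$ for the decomposition by Hermite degree and $\|\cdot\|_2$ for the standard Gaussian $L^2$ norm. The Ornstein--Uhlenbeck operator is
\[
\OU_\rho H(x)=\E\,H\big(\rho x+\sqrt{1-\rho^2}\,\eta\big),
\]
with $\eta$ a standard Gaussian vector. It multiplies $H_j$ by $\rho^j$ and does not increase the supremum norm. For $t>0$ and an integer $k\ge1$, define
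\begin{equation}
\begin{gathered}
H^\sharp=Q(\OU_{e^{-t}})H,\\
Q(x)=\sum_{i=0}^{k}\binom{2k}{i}x^i(1-x)^{2k-i}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:four}
Suppose $|H|\le1$. Then $|H^\sharp|\le9^k$ and
\begin{equation}\label{eq:close}
\|H-H_0-H^\sharp\|_2^2\le2\sum_{j\ge1}e^{-tj}\|H_j\|_2^2 .
\end{equation}
Let $y_1,\dots,y_4$ be unit vectors with Gram matrix $\Gamma\succeq\lambda\mathbb I$, where $0<\lambda<1$. Let $W$ be a standard Gaussian matrix and put $\Phi_i=H^\sharp(Wy_i)$. Then
\begin{equation}\label{eq:four}
\big|\E\,\Phi_1\Phi_2^*\Phi_3\Phi_4^*\big|\le(36tk/\lambda)^{2k}.
\end{equation}
\end{lemma}

\begin{proof}
The operator $1-\OU_\rho$ at most doubles the supremum norm, so $|H^\sharp|\le\sum_i\binom{2k}i2^{2k-i}\le9^k$.

For $x\in[0,1]$, $Q(x)$ is the probability that a binomial variable with parameters $(2k,x)$ is at most $k$. Hence $0\le Q\le1$ and $Q(1)=0$, and Markov's inequality gives $1-Q(x)\le2x$. Since $H^\sharp=\sum_jQ(e^{-tj})H_j$, Eq.~\eqref{eq:close} follows.

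Also $Q(x)\le4^k(1-x)^k$. With $\rho=\sqrt{1-\lambda}\le e^{-\lambda/2}$, this gives
\[
\|\OU_\rho H^\sharp\|_2\le\sup_{j\ge0}e^{-\lambda j/2}(4tj)^k\le(4tk/\lambda)^k .
\]
The matrix $(\Gamma-\lambda\mathbb I)/(1-\lambda)$ is a correlation matrix. So the vectors $Wy_i$ have the joint law of $\rho\,\xi_i+\sqrt\lambda\,\eta_i$, where the $\xi_i$ are standard Gaussian vectors with those correlations, and the $\eta_i$ are standard Gaussian vectors independent of each other and of the $\xi_i$. Averaging over the $\eta_i$ replaces each $\Phi_i$ by $\OU_\rho H^\sharp(\xi_i)$. Bound two factors by $9^k$ and apply the Cauchy--Schwarz inequality to the other two.
\end{proof}

\subsection{The volume law and its coefficient}\label{sec:lower}

In the remaining cases of Theorem~\ref{thm:main}, $m_L/n\to\infty$. Let $q=1/2$ in case (a) and $q=q_c$ in case (b). By Lemma~\ref{lem:kernel},
\begin{equation}\label{eq:sensitive}
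\tilde\kappa_L(0)\to q,\qquad\tilde\kappa_L(e^{-\delta/n})\to q\quad\text{for all }\delta>0 .
\end{equation}

Let $\|M\|_{(r)}$ be the Euclidean norm of the $r$ largest singular values of a matrix $M$. This is a norm, and
\begin{equation}\label{eq:kyfan}
\|M\|_{(r)}\le\|M\|,\qquad\|M\|_{(r)}^4\le r\Tr(MM^\dagger)^2 .
\end{equation}
Let $\bar\psi=2^{-n}\sum_s\psi(s)$. Steps 1--3 below show that for every fixed $\alpha\in(0,1)$,
\begin{equation}\label{eq:flat}
\|\psi-\bar\psi\|_{(r)}=o_P(1),\qquad r=\lceil2^{\alpha n_A}\rceil .
\end{equation}
The mean of a function is bounded in modulus by the operator norm of its matrix. Hence $\|\psi-\bar\psi\|_{(r)}\le2\|\psi-a\|_{(r)}$ for every constant $a$, and we are free to subtract any convenient constant.

\subsubsection{Isolating the rapidly varying part}

Write $X(s)=G(Wy^1(s))$ with $W=W^{(2)}$. The random function $G$ contains the activations of the second layer and everything after them. Thus $G$, $W$, and $y^1$ are independent. Put $e(s)=y^1(s)/|y^1(s)|$.

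Let $F^\flat$ be $F$ with its argument clipped to a large fixed interval, and put $H=F^\flat\circ G$. Lemma~\ref{lem:four} applies to $H$ up to a constant factor. Take $t=\delta/n$ and $k=\lceil\epsilon n_A\rceil$, with constants $\epsilon\in(0,1/2)$ and $\delta>0$ to be chosen. Set $\psi^\sharp(s)=H^\sharp(We(s))$. Then $\psi-H_0-\psi^\sharp$ is the sum of three errors:
\begin{equation}
\begin{aligned}
R_1(s)&=F(X(s))-F^\flat(X(s)),\\
R_2(s)&=H(Wy^1(s))-H(We(s)),\\
R_3(s)&=(H-H_0-H^\sharp)(We(s)).
\end{aligned}
\end{equation}

Under Eq.~\eqref{eq:last}, $\E_w\|R_1\|^2\le\sup_{K\le2}\langle|F-F^\flat|^2\rangle_K$. This is arbitrarily small for a large clipping interval.

For $R_2$, condition on a first layer obeying Eq.~\eqref{eq:first}, and apply Lemma~\ref{lem:width} with $l_0=2$ and $c=1$ to the pair $y^1(s),e(s)$. The two outputs differ by $o_P(1)$, uniformly in $s$. Since $F^\flat$ is bounded and Lipschitz, $\E\|R_2\|^2\to0$.

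For $R_3$, the vector $We(s)$ is standard Gaussian and independent of $G$. So Eq.~\eqref{eq:close} gives $\E\|R_3\|^2\le2[\mathcal C(e^{-t})-\mathcal C(0)]$, where
\[
\mathcal C(\rho)=\sum_j\rho^j\,\E\|H_j\|_2^2=\E\,H(Wy)H(Wy')^*
\]
for any unit vectors with $y\cdot y'=\rho$. Given the hidden layers, $G(Wy)$ and $G(Wy')$ are jointly Gaussian. By Lemma~\ref{lem:width} and Eq.~\eqref{eq:sensitive}, their covariance tends in probability to $\Sigma(q)$, both for $\rho=0$ and for $\rho=e^{-t}$. The two values of $\mathcal C$ therefore have the same limit. Hence $\E\|R_3\|^2\to0$ for every fixed $\epsilon$ and $\delta$.

\subsubsection{Linear independence after one layer}

The trace $\Tr(\psi^\sharp\psi^{\sharp\dagger})^2$ is the average of
\[
\psi^\sharp(s_A,s_B)\,\psi^\sharp(s_A',s_B)^*\,\psi^\sharp(s_A',s_B')\,\psi^\sharp(s_A,s_B')^*
\]
over independent uniform $s_A,s_A',s_B,s_B'$. The four inputs form a rectangle and are linearly dependent. This is why Lemma~\ref{lem:four} is applied to the second weight matrix and not the first.

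Call a rectangle \emph{good} if the fraction of spins on which $s_A$ and $s_A'$ differ lies in $[\epsilon,1-\epsilon]$, and likewise for $B$. The binomial tail bound shows that the fraction of rectangles that are not good is at most
\begin{equation}\label{eq:bad}
4\cdot2^{-n_A}e^{n_Ah(\epsilon)} .
\end{equation}

For a good rectangle, the $4\times4$ matrix $O$ of overlaps $s\cdot s'/n$ has off-diagonal entries of modulus at most $1-2\epsilon n_A/n\le1-c_0\epsilon$. Choose $j$, independent of $n$, with $\pi_{1,j}>0$ and $3(1-c_0\epsilon)^j\le1/2$. All entrywise powers of $O$ are positive semidefinite, and the $j$th is at least $\mathbb I/2$ by diagonal dominance. By Eq.~\eqref{eq:f}, applying $f_1$ entrywise to $O$ gives a matrix that is at least $\pi_{1,j}\mathbb I/2$. Therefore, under Eq.~\eqref{eq:first} and for large $n$, the four vectors $e(s)$ of every good rectangle have Gram matrix at least $\lambda\mathbb I$, with $\lambda=\pi_{1,j}/4$.

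\subsubsection{Purity of the rapidly varying part}

Condition on $G$ and on a first layer obeying Eq.~\eqref{eq:first}. Use Eq.~\eqref{eq:four} on good rectangles, noting that $tk\le\delta$. Use the supremum bound and Eq.~\eqref{eq:bad} on the others. This gives
\begin{multline}
\E_W\Tr(\psi^\sharp\psi^{\sharp\dagger})^2\\
\le C\Big(\frac{36\delta}\lambda\Big)^{2k}+C\,2^{-n_A}e^{n_A[h(\epsilon)+4\epsilon\log9]} .
\end{multline}
First choose $\epsilon$ so that $h(\epsilon)+4\epsilon\log9<(1-\alpha)\log2$. This fixes $\lambda$. Then choose $\delta$ so that $(36\delta/\lambda)^{2\epsilon}\le1/2$. The right side is now $o(1/r)$, and Eq.~\eqref{eq:kyfan} gives $\|\psi^\sharp\|_{(r)}=o_P(1)$. Consequently
\[
\|\psi-H_0\|_{(r)}\le\|R_1\|+o_P(1).
\]
Enlarging the clipping interval proves Eq.~\eqref{eq:flat}.

\subsubsection{From the Schmidt spectrum to the entropy}

Let $v=1-|\bar\psi|^2/\|\psi\|^2$. The constant function is a product state, so $\mu_1\ge1-v$. Together with Eqs.~\eqref{eq:norm} and \eqref{eq:flat}, this yields
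\begin{equation}\label{eq:spectrum}
1-v\le\mu_1\le\sum_{i\le r}\mu_i\le1-v+o_P(1).
\end{equation}
Since $\mu_i\le1/i$, the weights with $i>r$ contribute at least $(v-o_P(1))\log r$ to $S$. Separating $\mu_1$ from the other weights gives $S\le\log2+v\,n_A\log2$. As $\alpha<1$ was arbitrary,
\begin{equation}\label{eq:Sv}
\frac S{n_A\log2}=v+o_P(1).
\end{equation}

It remains to find the law of $v$. The coefficients of $\tilde\kappa_L$ are nonnegative, so $|\tilde\kappa_L(c)-\tilde\kappa_L(0)|\le\tilde\kappa_L(|c|)-\tilde\kappa_L(0)$. For $|c|\le1/2$ we have $|f_1(c)|\le f_1(1/2)<1$. Hence Eq.~\eqref{eq:sensitive} implies $\kappa_L\to q$ uniformly on $[-1/2,1/2]$.

A fixed number of independent uniform inputs $s_1,s_2,\dots$ have all their mutual overlaps in this interval, with probability tending to one. By Eq.~\eqref{eq:last},
\[
\big(X(s_i)\big)_i\Rightarrow\big(\sqrt q\,\xi+\sqrt{1-q}\,\eta_i\big)_i ,
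\]
with $\xi,\eta_1,\eta_2,\dots$ independent standard Gaussians. This gives the limits of all joint moments of the bounded variables $2^{-n}\sum_sF^\flat(X(s))$ and $2^{-n}\sum_s|F^\flat(X(s))|^2$, and hence their joint limit law. Removing the clipping with the bound on $R_1$, we obtain
\begin{equation}
v\Rightarrow1-\frac{|\E_\eta F(\sqrt q\,\xi+\sqrt{1-q}\,\eta)|^2}{\E_\eta|F(\sqrt q\,\xi+\sqrt{1-q}\,\eta)|^2}.
\end{equation}
For the two readouts the Gaussian integrals give Eq.~\eqref{eq:V}. This completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\section{Applications and refinements}\label{sec:applications}

\subsection{R\'enyi entropies miss the volume law}

In the regimes of Sec.~\ref{sec:lower}, Eq.~\eqref{eq:spectrum} gives $\mu_1=1-v+o_P(1)$ and $\mu_2=o_P(1)$. For a fixed index $\nu>1$ we have $\sum_{i\ge2}\mu_i^\nu\le\mu_2^{\nu-1}$, and therefore
\begin{equation}
\frac1{1-\nu}\log\sum_i\mu_i^\nu\Rightarrow\frac\nu{1-\nu}\log(1-V_q).
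\end{equation}
The limit is finite almost surely. A lower bound on $S$ through the second R\'enyi entropy of the full state, as in Ref.~\cite{luo}, would give only a constant here. The product component has to be removed first.

\subsection{Crossover function at infinite width}

Theorem~\ref{thm:main}(a) leaves out depths comparable to $n^\zeta$. We can resolve this window for the amplitude readout if the width is sent to infinity first.

\begin{theorem}\label{thm:crossover}
Let $0<K_1\le1$ and $0<p<p_c$. Let $\psi$ be the centered Gaussian vector with covariance $\kappa_L(s\cdot s'/n)$, and let $A$ be as in Theorem~\ref{thm:main}. If $n\to\infty$ and $m_L/n\to\tau\in(0,\infty)$, then
\begin{equation}\label{eq:crossover}
\frac S{n_A}\Rightarrow\frac1{1+\xi^2}\int_0^\infty e^{-x}\,h\Big(\frac{1-e^{-4\tau x}}2\Big)\,dx .
\end{equation}
\end{theorem}

The parameters $p$ and $K_1$ enter only through $\tau$, which is proportional to $L^{1/\zeta}/n$. The integral increases from $0$ to $\log2$ with $\tau$.

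\begin{proof}
Kernels of this form are diagonal in the Walsh basis~\cite{yang}, and the eigenvalues have a simple description. Write $\kappa_L(c)=\E\,c^Z$. Draw $Z$ spins uniformly with replacement, and let $\mathcal T$ be the set of spins drawn an odd number of times. Then $\kappa_L(s\cdot s'/n)=\E\prod_{i\in\mathcal T}s_is_i'$. So the $\hat\psi_T$ are independent centered Gaussians of variance $\Prob(\mathcal T=T)$.

By Eq.~\eqref{eq:mobius}, $\Prob(Z=0)\to1/2$, and for $a>0$,
\[
\E\,e^{-aZ/n}\to\frac12+\frac1{2(1+2\tau a)} .
\]
Thus $Z/n\Rightarrow Z_\infty$, which is zero with probability $1/2$ and otherwise exponential with mean $2\tau$.

Given $Z$, the signs $(-1)^{\mathbf 1[i\in\mathcal T]}$ have mean $(1-2/n)^Z$, and products of two distinct signs have mean $(1-4/n)^Z$. Their covariances are therefore nonpositive. By Chebyshev's inequality, $|\mathcal T\cap A|/n_A$ and $|\mathcal T\cap B|/n_B$ converge jointly in law to the same variable $\theta=(1-e^{-2Z_\infty})/2$.

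In particular, $\Prob(\mathcal T=\emptyset)\to1/2$, and the full set has vanishing probability. Every other set has probability at most $1/n$, by permutation symmetry. Hence
\begin{equation}\label{eq:gaussnorm}
\|\psi\|^2\Rightarrow(1+\xi^2)/2 .
\end{equation}

Arrange the $\hat\psi_T$ in a matrix $M$ with rows $T\cap A$ and columns $T\cap B$. It has the same singular values as $\psi$. Split it into blocks according to $(i,j)=(|T\cap A|,|T\cap B|)$. Each block has identically distributed entries, and its shorter side is $d_{ij}=\min\{\binom{n_A}i,\binom{n_B}j\}$. For $0<x<\log2$, let $M_{>x}$ retain the blocks with $d_{ij}>e^{xn_A}$, and let $M_{\le x}=M-M_{>x}$. Then
\begin{align}
\operatorname{rank}M_{\le x}&\le(n+2)e^{xn_A},\label{eq:rank}\\
\E\|M_{>x}\|_{\rm op}&\le2(n+1)^2e^{-xn_A/2},\label{eq:op}\\
\|M_{>x}\|^2&=\Prob(h(\theta)>x)+o_P(1).\label{eq:mass}
\end{align}
Equation~\eqref{eq:rank} counts the rows and columns needed to cover the retained blocks. For Eq.~\eqref{eq:op}, a $d\times d'$ standard Gaussian matrix has mean operator norm at most $\sqrt d+\sqrt{d'}$~\cite{vershynin}. The entries of a $d\times d'$ block have variance at most $1/(dd')$, so each block contributes at most $2/\sqrt{d_{ij}}$. In Eq.~\eqref{eq:mass}, the mean converges by Stirling's formula and the variance is at most $2/n$.

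Let $r=\lfloor e^{xn_A}\rfloor$ and $E(x)=\|M\|^2-\|M\|_{(r)}^2$, and fix a small $\epsilon>0$. Equation~\eqref{eq:rank} and the Eckart--Young theorem give $E(x)\le\|M_{>x-\epsilon}\|^2$ for large $n$. Conversely,
\[
\|M\|_{(r)}\le\|M_{\le x+\epsilon}\|+\sqrt r\,\|M_{>x+\epsilon}\|_{\rm op},
\]
so Eq.~\eqref{eq:op} gives $E(x)\ge\|M_{>x+\epsilon}\|^2-o_P(1)$. Therefore $E(x)\to\Prob(h(\theta)>x)$ in probability. The convergence also holds in $L^1$, since $E(x)\le\|\psi\|^2$ and $\E\|\psi\|^4\le3$.

Finally, $S=\sum_i\mu_i\log i+O(\log n)$. The lower bound uses $\mu_i\le1/i$. The upper bound is Gibbs' inequality against weights proportional to $1/i$. Hence
\[
\frac{\|\psi\|^2S}{n_A}=\int_0^{\log2}E(x)\,dx+o_P(1)=\E\,h(\theta)+o_P(1).
\]
The mean $\E\,h(\theta)$ is half the integral in Eq.~\eqref{eq:crossover}, and Eq.~\eqref{eq:gaussnorm} completes the proof.
\end{proof}

\subsection{The edge of chaos as an entanglement transition}

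A random bias is itself an activation mixture: neuron $i$ applies $\sigma(z)=\tanh(z+b_i)$ with $b_i\sim\mathcal N(0,C_b)$. Our method therefore covers the standard setting of Refs.~\cite{poole,schoenholz}.

\begin{corollary}
Consider a \Tanh{} network with $C_W>0$ and hidden biases of variance $C_b>0$, started at a fixed point $K_1=C_W\langle\tanh^2\rangle_{K_1+C_b}$. Take the readouts and subsystems of Theorem~\ref{thm:main}, and $N\ge(ne^L)^D$ with $D$ sufficiently large. If $\chi_\perp\le1$, then $S=O_P(\log n)$, and $S=o_P(1)$ when $\chi_\perp^L\log n\to0$. If $\chi_\perp>1$, the conclusions of Theorem~\ref{thm:main}(b) hold, with $\chi=\chi_\perp$ and with $q_c$ the fixed point in $(0,1)$ of the map in Eq.~\eqref{eq:f}.
\end{corollary}

\begin{proof}
All layers share one map $f$. It has $f(0)>0$, $f'(1)=\chi_\perp$, $f''(1)<\infty$, and infinitely many positive coefficients. The function $\phi$ and its first two derivatives are bounded uniformly in the bias, so the proof of Lemma~\ref{lem:width} for $p=p_c$ applies. The upper bounds follow from Eqs.~\eqref{eq:convex} and \eqref{eq:upper}. For $\chi_\perp>1$, the proof of Lemma~\ref{lem:kernel}(b) and Sec.~\ref{sec:lower} use no further property of the activations.
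\end{proof}

This establishes, for real \Tanh{} networks, a transition of the kind seen numerically for a different architecture in Ref.~\cite{passetti}.

\section{Outlook}\label{sec:outlook}

For the wide random networks considered here, the variance transition of the \Tanh/\Swish{} mixture is also an entanglement transition, with the volume law on the collapsing side. The mixing fraction tunes the onset exponent $\zeta$ continuously but leaves the saturated entropy unchanged. At polynomial depth $L\approx n^a$, Theorem~\ref{thm:main} gives a volume law for
\begin{equation}
\frac{32}{35+a}<p<p_c
\end{equation}
and subextensive entropy on either side, whenever this window is nonempty. The critical mixture entangles fastest. Although its variance is flat, Eq.~\eqref{eq:chi} shows that its infinite-width Lyapunov exponent $\frac12\log\chi_\perp$ is strictly positive.

Three limitations suggest further work. First, we have not optimized the exponent $D$. Lemma~\ref{lem:four} holds at every width, so improvements depend on sharper control of pair correlations. Second, Eq.~\eqref{eq:crossover} is proved only at infinite width, and we do not know whether it holds at polynomial width. Third, our exponential readout acts on the standardized output. Exponentiating the raw output would make $\beta$ depend on depth through $\sqrt{K_{L+1}}$, a case the theorems do not cover. All of our results concern initialization, and the effect of variational training on the Schmidt spectrum remains open.

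\appendix

\section{Global flow of the variance}\label{app:variance}

Here we prove Lemma~\ref{lem:variance}. For $z>0$, put $x=z/2$ and $t=\tanh x$. Using $\tanh z=2t/(1+t^2)$, we find
\begin{align}
\frac{\Delta_T}{4\Delta_S}-1&=\frac1{\sinh^2x}-\frac1{x^2(1+t^2)^2}\nonumber\\
&=\frac{2-t^2-t^4}{(1+t^2)^2}\,[1-J(x)],\label{eq:ratio}
\end{align}
where
\[
J(x)=\frac{\sinh^2x-x^2}{x^4}\cdot\frac{(x/t)^2}{2+t^2}.
\]
The first factor of $J$ is a series in $x^2$ with positive coefficients. In the second, $(x/t)^2=1+\frac23t^2+\cdots$ is a series in $t^2$ with positive coefficients. Both $(1+\frac23t^2)/(2+t^2)$ and $t^{2j}/(2+t^2)$ for $j\ge2$ are increasing. So $J$ increases strictly from $1/6$ to infinity.

The prefactor in Eq.~\eqref{eq:ratio} is positive and decreasing. Hence $\Delta_T/\Delta_S$ decreases strictly from $32/3$ until it reaches $4$, and stays below $4$ afterwards.

For each $\rho\in[4,32/3)$, the function $\Delta_T-\rho\Delta_S$ therefore changes sign exactly once on $z>0$, from positive to negative, at some $z_\rho$. It follows that
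\begin{equation}\label{eq:crossing}
\int_0^\infty(\Delta_T-\rho\Delta_S)\,e^{(z_\rho^2-z^2)/(2K)}\,dz
\end{equation}
is strictly decreasing in $K$. Its sign is that of $R(K)-\rho$, where $R(K)=\langle\Delta_T\rangle_K/\langle\Delta_S\rangle_K<32/3$.

The inequality $\cosh x\le e^{x^2/2}$ gives
\begin{align*}
\langle\Delta_T-4\Delta_S\rangle_1&=\big\langle z^2\operatorname{sech}^2\tfrac z2+\operatorname{sech}^2z-1\big\rangle_1\\
&\ge(2/3)^{3/2}+3^{-1/2}-1>0 .
\end{align*}
Taking $\rho=4$ in Eq.~\eqref{eq:crossing} shows that $R(K_1)>4$ for all $K_1\le1$. Since $p_c/(1-p_c)=R(K_1)$, we obtain $4/5<p_c<32/35$.

Taking $\rho=R(K_1)$ shows that $R(K)>R(K_1)$ for $K<K_1$ and $R(K)<R(K_1)$ for $K>K_1$. By Eq.~\eqref{eq:balance}, $C_Wg(K)<K$ on $(0,K_1]$ when $p<p_c$, and $C_Wg(K)>K$ on $[K_1,\infty)$ when $p>p_c$. The sequence $K_l$ is thus monotone, and by continuity its limit is $0$ or $\infty$, respectively. In the second case $K_{l+1}/K_l\to2p/(4-3p)$, which exceeds one because $p>4/5$.

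\section{Propagation of finite-width errors}\label{app:width}

Here we prove Lemma~\ref{lem:width}. Layerwise concentration is standard~\cite{daniely}. The additional point is that errors grow only polynomially when $p\ne p_c$.

Let $\mathcal D$ be the convex set of $2\times2$ covariance matrices with diagonal entries in $[1/2,2]$. For $\Sigma\in\mathcal D$ and $(x,x')\sim\mathcal N(0,\Sigma)$, let $\mathcal M_l(\Sigma)$ be the second-moment matrix of $(\phi_l(x),\phi_l(x'))$. Then $\mathcal M_l(\Sigma(c))=\Sigma(f_l(c))$. Along each trajectory $g(K_l)/K_l$ is bounded below, so uniformly in $l$,
\begin{equation}\label{eq:phibounds}
|\phi_l(x)|\le C|x|,\quad|\phi_l'|\le C,\quad\int_{\mathbb R}|\phi_l''|\le C .
\end{equation}

Suppose two vectors enter layer $l$ with Gram matrix $\Sigma\in\mathcal D$. Each entry of the outgoing Gram matrix is an average of $N$ independent, identically distributed variables with uniformly exponential tails. By Bernstein's inequality~\cite{vershynin}, such an average deviates from its mean by more than $a\le1$ with probability at most $2e^{-c_0Na^2}$. So the outgoing matrix is within $N^{-1/4}$ of $\mathcal M_l(\Sigma)$, except with probability $6e^{-c_0\sqrt N}$. For $D\ge8$ and large $n$, these failure probabilities sum over the layers to less than $e^{-n^2}$.

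Gaussian integration by parts gives the derivatives of the off-diagonal entry of $\mathcal M_l$:
\begin{equation}\label{eq:price}
\begin{aligned}
\partial_{\Sigma_{12}}(\mathcal M_l)_{12}&=\E\,\phi_l'(x)\phi_l'(x'),\\
\partial_{\Sigma_{11}}(\mathcal M_l)_{12}&=\tfrac12\E\,\phi_l''(x)\phi_l(x'),
\end{aligned}
\end{equation}
and symmetrically for $\Sigma_{22}$. The diagonal entries of $\mathcal M_l$ are the special case $x=x'$. We have $\E[\,|\phi_l(x')|\mid x\,]\le C(1+|x|)$, and the density of $x$ times $1+|x|$ is bounded. So Eq.~\eqref{eq:phibounds} shows that $\mathcal M_l$ has a Lipschitz constant $\Lambda_l$ on $\mathcal D$ with $1\le\Lambda_l\le C$. As long as the Gram matrices stay in $\mathcal D$, the error after layer $l$ is at most
\begin{equation}\label{eq:error}
(l+1)\,N^{-1/4}\prod_{j\le l}\Lambda_j .
\end{equation}

For $p=p_c$ the product is at most $C^L$, and Eq.~\eqref{eq:width} makes the error smaller than $n^{-2}$.

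For $p<p_c$, expand Eq.~\eqref{eq:price} in $\sqrt{K_l}$, using that $\sigma'''$ is bounded. The terms of order $\sqrt{K_l}$ are linear in $x$ or $x'$ and average to zero. The first derivative is thus $1+O(K_l)$ and the second is $O(K_l)$. By Eq.~\eqref{eq:Kl} we may take $\Lambda_l=1+C/l$. The product is then at most $(eL)^C$, and Eq.~\eqref{eq:width} again suffices.

For $p>p_c$, use Eq.~\eqref{eq:error} up to layer $l_1=\lceil C_1\log n\rceil$, where the product is polynomial in $n$. For later layers, Eq.~\eqref{eq:relu} shows that $\mathcal M_l$ is within $Ce^{-c_0l}$ of the map $\mathcal M_\infty$ built from $\phi_\infty$. Describe $\Sigma$ by its two variances and its correlation, which is a bi-Lipschitz change of coordinates on $\mathcal D$. In these coordinates $\mathcal M_\infty$ fixes the variances and applies $f_\infty$ to the correlation, so it does not expand distances. The final error is therefore at most
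\[
C\big(n^{C}+L\big)N^{-1/4}+C\sum_{l>l_1}e^{-c_0l}.
\]
This is below $n^{-2}$ once $C_1$, and then $D$, are large enough.

In each case the same bounds keep the Gram matrices in $\mathcal D$, by induction on the layer. A union bound over the $4^n$ input pairs gives Eqs.~\eqref{eq:first} and \eqref{eq:last}.

\end{document}
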